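# The price of anarchy at the percolation threshold is tied to a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations of a random lattice of congestible and constant roads, selfish routing wastes about five percent of the commute time at the directed percolation threshold. Here I ask what sets this number. For the square lattice at its threshold, I prove that the price of anarchy is self-averaging and does not tend to one as the size $L$ grows. If it converges, then the mean commute time is $L^{m+o(1)}$ for some $0<m<1/2$, and the limit equals $(2-m)2^{m-1}$. Conversely, a regularly varying mean commute time implies this limit. Convergence itself is not proved. I also show that the resistance of a critical directed crossing grows sublinearly with its length. As a result, the commute time is smaller, by a power of $L$, than the existing scaling estimate.

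## I. Introduction

Drivers who choose their own routes waste some of each other's time. The waste is measured by the price of anarchy (POA), the ratio $P$ of the average commute time in equilibrium to the best possible average. For linear costs $P\le 4/3$ [1], and on any fixed network with such costs $P\to1$ as the traffic becomes light [2].

Skinner [3] found a setting in which light traffic does not seem to help. He passed a unit of traffic through a large lattice of randomly placed congestible and constant roads. His simulations show a peak in $P$ at the percolation threshold of the congestible roads. Later studies extended the model [4, 5], and Ref. [5] quotes a peak value of about $1.05$. To my knowledge, nobody has asked why it takes this value, or proved that the excess survives in large lattices. There is also an unexplained discrepancy. A scaling argument gives a commute time $C\sim L^m$ with $m=\nu_\perp/(\nu_\parallel+\nu_\perp)\approx0.388$ [3, 5], while a direct fit gives $m\approx0.31$ [3].

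In this paper I show that, on the square lattice, the only possible limit of $P$ at the threshold is
$$\Pi(m)=(2-m)\,2^{m-1}.\tag{1}$$
The fitted exponent gives $\Pi(0.31)\approx1.048$. I also show that the scaling argument overestimates $C$ by a power of $L$, because it has the traffic move in single file.

The main step is to prove that the cost per unit length depends asymptotically only on the traffic density. Limit theorems for optimal flows in random networks are known at fixed density [6, 7]. Here the density vanishes and the relevant correlation length diverges with $L$, so the estimates must be uniform in that length. The percolation input is the box-crossing theorem of Duminil-Copin, Tassion and Teixeira [8].

## II. Model

The vertices are the points $(y,t)$ with $y+t$ even, where $0\le t\le2L$ is the column and the height $y$ is taken modulo $2L$. One-way roads lead from $(y,t)$ to $(y\pm1,t+1)$. Each road is independently congestible ("open") with probability $p$, and otherwise constant ("closed"). **Throughout, $p=p_c$, the directed percolation threshold.**

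A *flow* is a probability distribution on directed paths, and the traffic $x_e$ is the probability of using road $e$. Unless stated otherwise, paths run from anywhere in column $0$ to anywhere in column $2L$. An open road takes time $x_e$ and a closed road takes time $1$. The average commute time is therefore $a(x)+b(x)$, where
$$a(x)=\sum_{e\text{ closed}}x_e,\qquad b(x)=\sum_{e\text{ open}}x_e^2 .$$
The optimum minimizes $a+b$, and the equilibrium minimizes $a+b/2$ [9]. Their commute times are $C_{\rm opt}$ and $C_{\rm eq}$, and $P=C_{\rm eq}/C_{\rm opt}$.

I write $a(\gamma)$ for the number of closed roads on a path $\gamma$, and $\langle\cdot\rangle$ for expectation. The typical width of a critical cluster of length $n$ is $w_n$ (see Appendix A). The letters $c$ and $K$ denote small and large positive constants, which may change from line to line. Large lengths are rounded to lattice values without comment.

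## III. Tolls and the Electrical Circuit Analogy

Both flows belong to the family of problems
$$F_L(\theta)=\min_x\,[a(x)+\theta b(x)].$$
The function $F_L$ is concave and nondecreasing. The function $\theta F_L(\theta)$ is convex, since it is the least total cost of routing an amount $\theta$ of traffic. Hence $F_L$ is differentiable, $F_L'$ is the value of $b$ at a minimizer, and
$$C_{\rm opt}=F_L(1),\qquad C_{\rm eq}=F_L(\tfrac12)+\tfrac12F_L'(\tfrac12).\tag{2}$$
This is a form of the known scaling law between equilibrium and optimum [3, 10].

Lower bounds come from standard convex duality. Given tolls $\rho_e\ge0$ on the open roads, let a path cost $T(\gamma)=a(\gamma)+\sum_{e\in\gamma}\rho_e$, and let $T^*$ be the least cost of crossing the lattice. Since $\theta x^2\ge\rho x-\rho^2/4\theta$,
$$F_L(\theta)\ge T^*-\|\rho\|^2/4\theta,\tag{3}$$
where $\|\cdot\|$ is the Euclidean norm. Equality holds for the *optimal tolls* $\rho_e=2\theta x_e$, with $x$ a minimizer. For these tolls $T^*=a+2\theta b\le2F_L$ and $\|\rho\|^2/4\theta=\theta b\le F_L$.

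Upper bounds come from the circuit analogy. In the infinite lattice, let $R_n$ be the least energy $\|x\|^2$ of a flow on open paths of length $n$ that start in a given interval of width $2w_n$. Set $R_n=\infty$ if there is no such path. This is the effective resistance when every open road is a unit resistor in series with a diode.

Define the mean cost per step at density $j$ by
$$f_L(j)=\langle F_L(jL)\rangle/2L .$$
Call a sequence of pairs $(j,L)$ *admissible* if $j\to0$ and $jL$ is bounded away from zero.

**Proposition 1.**

(a) For each $\eta>0$ there is $K_\eta$ with the following property. If $\Pr(R_\ell\le r)\ge\eta$ and $K_\eta\le\ell\le L/K_\eta$, then for all $j>0$,
$$f_L(j)\le K_\eta(1+jw_\ell r)/\ell .$$

(b) Along an admissible sequence, eventually $f_L(j)\ge j^{1-c}$.

(c) Fix $s\ge K$ and put $\ell=1/(sf_L(j))$. Along an admissible sequence, eventually
$$\Pr\big(R_\ell\le\epsilon_s/(sjw_\ell)\big)\ge c .$$
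Here $c$ does not depend on $s$, and $\epsilon_s\to0$ as $s\to\infty$.

**Proposition 2.** Let $(j,L)$ and $(j,L')$ be admissible. For every $\epsilon>0$,
$$\Pr\big(F_{L'}(jL')\ge(1-\epsilon)\,2L'f_L(j)\big)\to1 .$$

These are proved in Appendices B and C.

## IV. Results

The first result says that a single function describes both flows in all large lattices.

**Theorem 1.** There is a deterministic, concave, differentiable function $f>0$ on $(0,\infty)$ such that, for every $\theta>0$,
$$\frac{F_L(\theta)}{2Lf(\theta/L)}\to1$$
in probability and in mean. Moreover $P-\mathcal P(1/2L)\to0$ in probability and in mean, where
$$\mathcal P(j)=\frac{f(j)+jf'(j)}{f(2j)}.\tag{4}$$

*Proof.* The uniform flow gives $f_L(j)\le1+j/2$. So the concave functions $f_L$ converge pointwise to some $f$ along a subsequence of sizes, and $f>0$ by Proposition 1(b). The function $f$ is concave and $jf$ is convex. Hence
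$$0\le f'\le f/j,\qquad -2f'/j\le f''\le0$$
in the distributional sense. The rescaled functions $u\mapsto f(uj)/f(j)$ therefore have uniformly Lipschitz derivatives on compact subsets of $(0,\infty)$.

Proposition 2, applied in both directions, gives $f_{L'}(j)/f_L(j)\to1$. Take $j=\theta/L$, and take $L'$ far enough along the subsequence. This gives $f_L(j)/f(j)\to1$.

With $L'=L$, Proposition 2 says that the nonnegative, mean-one variable $F_L/\langle F_L\rangle$ is rarely below $1-\epsilon$. It therefore converges to $1$ in mean.

Finally, concavity places $F_L'(1/2)$ between difference quotients of $F_L$. The Lipschitz bound and Eq. (2) then give Eq. (4). The convergence also holds in mean because $P$ is bounded. ∎

Let $m_-$ and $m_+$ be the lower and upper limits of $\ln\langle C_{\rm opt}\rangle/\ln L$.

**Theorem 2.** One has $0<m_-\le m_+<1/2$ and
$$\liminf_{L\to\infty}\langle P\rangle\le\Pi(m_-)\le\Pi(m_+)\le\limsup_{L\to\infty}\langle P\rangle.\tag{5}$$
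In addition:

(i) If $\langle P\rangle$ converges, then $m_-=m_+=m$ and $P\to\Pi(m)$ in probability.

(ii) If $\langle C_{\rm opt}\rangle$ is $L^m$ times a slowly varying function, then $P\to\Pi(m)$ in probability.

(iii) Without either assumption, $\langle P\rangle\ge1+c$ on a set of sizes of positive lower logarithmic density.

The function $\Pi$ increases strictly on $[0,1/2]$, from $1$ to $3/\sqrt8\approx1.061$. Any limit of the POA thus lies strictly between these two numbers, and it determines $m$.

*Proof.* Proposition 1(b) gives $m_->0$. A single open path has energy $\ell$, so $\Pr(R_\ell\le\ell)\ge c$. Also $w_\ell\le K\ell^{1-c}$ by Lemma A1. Proposition 1(a) now gives $f(j)\le Kj^{1/(2-c)}$, and so $m_+<1/2$.

For Eq. (5) I use the idea of Pólya peaks [11]. Put $\psi(u)=\ln f(e^{-u})+(1-m)u$ with $m\in[m_-,m_+]$. Then $|\psi'|\le1$, and
$$\mathcal P(e^{-u})=\big(2-m-\psi'(u)\big)\,2^{m-1}e^{\psi(u)-\psi(u-\ln2)} .$$

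Suppose $m_-<m<m_+$. Then $\psi$ is unbounded both above and below as $u\to\infty$. There are thus arbitrarily large $u$ at which $\psi$ is maximal over $[u-1,u+1]$, and there $\mathcal P\ge\Pi(m)$. Minima likewise give $\mathcal P\le\Pi(m)$. Now let $m$ tend to $m_+$ or $m_-$.

Suppose instead $m_-=m_+=m$, so that $\psi(u)=o(u)$. For fixed $\delta>0$ and large $U$, the maximum of $\psi(u)-\delta|u-2U|$ over $[U,3U]$ lies within $U/2$ of $2U$. At that point $|\psi'|\le\delta$ and $\psi(u)-\psi(u-\ln2)\ge-\delta$, so $\mathcal P\ge\Pi(m)-K\delta$. The same argument for $-\psi$ gives points with $\mathcal P\le\Pi(m)+K\delta$.

Since $\mathcal P$ is Lipschitz in $\ln j$, we may restrict to $j=1/2L$. This proves Eq. (5), and (i) follows.

Under the assumption of (ii), $f(uj)/f(j)\to u^{1-m}$. The derivatives converge by concavity, and Eq. (4) gives $\Pi(m)$.

For (iii), insert the resistance bound of Proposition 1(c) into Proposition 1(a). For each large $s$ and all small $j$ this gives
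$$f(Mj)\le K(s+M\epsilon_s)f(j).$$
We can therefore fix $M>1$ such that $f(Mj)\le Mf(j)/8$ for all small $j$.

The logarithmic slope $jf'/f$ lies in $[0,1]$, and $f\le Kj^{1/2}$. So this slope is at least $1/4$ on a set of $j$ of lower logarithmic density at least $1/3$. I claim that for each small $j$ in this set, $\mathcal P\ge1+c$ somewhere in $[j,Mj]$.

If not, some limit $g$ of the functions $f(uj)/f(j)$ satisfies $g'(1)\ge1/4$ and $g(2u)\ge g(u)+ug'(u)$ on $[1,M]$. Concavity then makes $g$ affine on $[1,M]$. This gives $g(M)\ge M/4$, a contradiction. The claim and the Lipschitz continuity of $\mathcal P$ in $\ln j$ prove (iii). ∎

It remains to locate $m$. In the scaling picture of Ref. [3], drivers cross about one closed road every $n$ steps and travel in channels spaced $w_n$ apart. Each channel carries traffic $w_n/L$ in single file, so congestion costs $nw_n/L$ per $n$ steps. Balancing the two costs gives
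$$C\sim L/n_L,\qquad n_L=\min\{n:nw_n\ge L\}.$$
The next theorem shows that this estimate is too large.

**Theorem 3.** There are $c,K>0$ such that, for all $n$ and $L$,
$$\langle R_n\mid R_n<\infty\rangle\le Kn^{1-c},\qquad\langle C_{\rm opt}\rangle\le KL^{-c}\,L/n_L .$$
In particular, if $w_n=n^{\nu_\perp/\nu_\parallel+o(1)}$, then $m_+<\nu_\perp/(\nu_\parallel+\nu_\perp)$.

*Proof.* The resistance bound is proved in Appendix D. It implies $\Pr(R_\ell\le K\ell^{1-c})\ge c$. Take $\ell=n_L^{1+\delta}$ with $\delta$ small. Lemma A1(a) gives $n_L\ge c\sqrt L$, $\ell=o(L)$ and $w_\ell\ell^{1-c}\le KL$. Proposition 1(a) with $j=1/L$ then gives $\langle C_{\rm opt}\rangle\le KL/\ell$. ∎

Proposition 1 also identifies the correct exponent, provided the percolation exponents exist. Assume that $w_n=n^{\nu_\perp/\nu_\parallel+o(1)}$, and that $\ln R_n/\ln n\to\phi/\nu_\parallel$ in probability given $R_n<\infty$. Parts (a) and (c) then give matching bounds $f(j)=j^{\nu_\parallel/(\phi+\nu_\perp)+o(1)}$, so
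$$m=\frac{\mu}{\mu+\nu_\parallel},\qquad\mu=\phi+\nu_\perp-\nu_\parallel.\tag{6}$$
The single-file estimate corresponds to $\phi=\nu_\parallel$, which Theorem 3 excludes.

In the scaling theory of resistor-diode networks [12], $\mu$ is the conductivity exponent. The numerical estimates $\mu=0.6\pm0.1$ [13] and $0.73\pm0.10$ [14] give $m\approx0.26$ and $0.30$. The second is close to the fit of Ref. [3].

## V. Conclusion

At the threshold of the square lattice, selfish routing remains inefficient on a positive fraction of length scales. If the POA has a limit, that limit is a function of the commute-time exponent alone. It should then be as universal as the exponent is.

I have not proved that the limit exists, or that $\liminf\langle P\rangle>1$. The proofs also use planarity, so they do not cover the three-dimensional lattice of Ref. [3].

## Appendix A: Percolation estimates

Consider a box of width $w$ (in $y$) and length $n$ (in $t$). Let $p_\parallel(w,n)$ be the probability of an open lengthwise crossing. Let $p_\perp(w,n)$ be the probability of an open upward crossing, which equals that of a downward one. Let $Y_n$ be the greatest height in column $n$ reached by an open path from $\{y\le0,\ t=0\}$.

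I use Theorems 1.1 and 1.3, Proposition 4.1(i) and Eq. (4.1) of Ref. [8]. They provide a sequence $w_n$ with
$$c\le p_\perp(3w_n,n)\le p_\perp(w_n,3n)\le1-c,$$
$$c\le p_\parallel(w_n,3n)\le p_\parallel(3w_n,n)\le1-c,\tag{A1}$$
$$cw_n\le\langle Y_n^+\rangle\le Kw_n,\qquad\Pr(Y_n\ge2w_n)\ge c .$$
They also show that an open path of length $n$ starts at a given vertex with probability at most $n^{-\alpha}$, for some $\alpha>0$.

Cutting a box into independent pieces gives
$$p_\perp(Mw_n,3n)\le Ke^{-cM},\qquad p_\parallel(3w_n,Mn)\le Ke^{-cM}.\tag{A2}$$
I also use the Harris and BK inequalities [15], and the fact that two directed paths that change order share a vertex.

At scale $n$, a *layer* consists of $n$ consecutive steps. Its first column is divided into *cells* of width between $w_n$ and $2w_n$. The first lemma collects routine consequences of the methods of Ref. [8].

**Lemma A1.**

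(a) For $\ell\le n$, one has $c(n/\ell)^c\le w_n/w_\ell\le K(n/\ell)^{1-c}$.

(b) For every $M$, $p_\perp(Mw_n,n)\ge c_M>0$ for large $n$.

(c) An open path of length $sn$ starts in a given cell of scale $n$ with probability at most $\pi(s)$, where $\pi(s)\to0$ as $s\to\infty$.

*Proof.* (a) Comparing (A1) with (A2) gives $w_\ell\le Kw_n$ for $\ell\le3n$, and $w_n\ge3w_\ell$ for $n\ge K\ell$. The lower bound follows.

For the upper bound, forbid upward crossings of $[-2w_n,-w_n]\times[0,n]$ and $[0,w_n]\times[0,n]$. Also forbid lengthwise crossings of $[-2w_n,w_n]\times[0,n]$. This forces $Y_n\le-w_n$, and it has probability at least $c$ by Harris's inequality. Now $Y_{2n}\le Y_n+Y_n'$ for an independent copy $Y_n'$. Hence
$$\langle Y_{2n}^+\rangle\le2\langle Y_n^+\rangle-w_n\Pr(Y_n\ge w_n)\Pr(Y_n\le-w_n)\le(2-c)\langle Y_n^+\rangle .$$
Iteration gives the claim.

(b) Put $h=n/s$ and $w=w_h$. For $0\le i<s/3$, require a lengthwise crossing of $[2iw,(2i+1)w]\times[2ih,(2i+3)h]$ and an upward crossing of $[2iw,(2i+3)w]\times[(2i+2)h,(2i+3)h]$. These join into a staircase, which is present with probability at least $c^s$. By (a) it rises by at least $cs^cw_n$. Take $s$ large.

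(c) At scale $k$, forbid outward crossings of $\pm[w_k/2,3w_k/2]\times[0,2k]$ and lengthwise crossings of $[-3w_k/2,3w_k/2]\times[k,2k]$. This has probability at least $c$, and it stops every open path from $|y|\le w_k/2$ before column $2k$. For $k=Kn,K^2n,\dots$ these events are independent. ∎

**Lemma A2.** With probability at least $1-e^{-N}$, every path $\gamma$ of length at most $Nn$ from a given cell of scale $n$ satisfies
$$\sum_{\rm layers}(\text{range of heights of }\gamma\text{ in the layer})\le Kw_n\big(N+a(\gamma)\big).$$

*Proof.* Extend each cell to a box running through its layer. Record the $s_i$ boxes that the path visits in layer $i$, and the box in which it ends. Given $s_i$ and the starting box, there are at most $s_i^2$ possibilities.

At least $s_i-3$ of these boxes must be crossed in a prescribed transverse direction. Each lacks an open crossing in that direction with probability at least $c$, independently. Let $Z$ count such blocked boxes, so that $Z\le a(\gamma)$. For a small constant $c'$,
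$$\Big\langle\sum_{\rm records}e^{c'\sum_is_i-Z}\Big\rangle\le\Big(\sum_ss^2e^{c's-2c'(s-3)}\Big)^N\le e^{KN}.$$
Markov's inequality finishes the proof. ∎

The next lemma is a standard block argument from first-passage percolation.

**Lemma A3.** For each $\epsilon>0$ there is $\delta>0$ with the following property. Divide the lattice into $N$ slabs of length $\tau\ge n$, with $N/\ln L\to\infty$. Divide the first column of each slab into intervals of width between $\tau w_n/n$ and $2\tau w_n/n$. Suppose each interval is marked with probability at most $\delta$, independently between slabs. Then, with probability tending to one, no path with $a(\gamma)\le4L/n$ enters more than $\epsilon N$ slabs through marked intervals.

*Proof.* By Lemma A2, with probability tending to one every such path follows a sequence of intervals whose index has total variation at most $KN$. There are at most $2Le^{KN}$ such sequences. Each has more than $\epsilon N$ marks with probability at most $2^N\delta^{\epsilon N}$. ∎

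## Appendix B: Commute time and resistance

Low-resistance crossings that occur with positive probability can be joined into a long route.

**Lemma B1.** Suppose $\Pr(R_\ell\le r)\ge\eta$ and $\ell$ is large. With constants depending only on $\eta$, there are a lattice vector $v=(W,H)$ and two deterministic families of paths, called *pieces*, with these properties.

1. One has $cw_\ell\le W\le Kw_\ell$ and $c\ell\le H\le\ell$. Both pieces lie in $[-Kw_\ell,Kw_\ell]\times[0,\ell]$.
2. Each piece carries a flow $x$, which may use closed roads, such that $\Pr(a(x)+\|x\|^2/r>u)\le Ke^{-cu}$.
3. Choose any one path from every translate of each piece by $\mathbb Zv$. The union of these paths contains a two-sided infinite directed path, called a *rail*.

*Proof. Step 1: a class of paths.* Choose $K_1$ large, then $\kappa$ small, then $N$ large, and put $h=\ell/N$. With probability at least $1-\eta/2$, every open path counted in $R_\ell$:

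- stays within $K_1w_\ell$ of the origin;
- has height range at least $10\kappa w_\ell$;
- has height range at most $\kappa w_\ell$ on each $[ih,(i+1)h]$.

Indeed, cover the allowed heights by $O(K_1/\kappa)$ strips and use (A2) and Lemma A1(a). The three failure probabilities are at most
$$Ke^{-cK_1},\qquad(KK_1/\kappa)e^{-c/\kappa},\qquad(KK_1N/\kappa)e^{-c\kappa N^c}.$$

Classify the paths that stay within $K_1w_\ell$ by their heights in columns $0,h,\dots,Nh$, to precision $\delta=\kappa w_\ell/100N$. There are at most $M=M(\eta)$ classes. A flow gives mass at least $1/M$ to some class, and conditioning on that class multiplies its energy by at most $M^2$.

So there is a fixed class $\Gamma$ that contains a path with the three properties above, and that carries an open flow of energy at most $r'=M^2r$ with probability at least $\eta/2M$. Each step offers at most $K\ell$ roads, so $R_\ell\ge c$. By enlarging $M$ we may therefore assume $r'\ge2$.

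Let $y_0,\dots,y_N$ be the nominal heights of $\Gamma$. Their range $\Delta$ and largest absolute increment $S$ satisfy
$$\Delta\ge7\kappa w_\ell,\qquad\Delta\ge7S,\qquad S\ge\Delta/N\ge100\delta .$$

*Step 2: the tail bound.* Let $x$ minimize $a(x)+\|x\|^2/r'$ over all flows on $\Gamma$, and call the minimum $X$. Put $\rho=2x/r'$ on all roads, and give road $e$ the weight $\mathbf 1_{e\text{ closed}}+\rho_e\le2$. By first-order optimality, every path in $\Gamma$ has weight at least $X$. Also $\|\rho\|^2\le4X/r'$.

The class $\Gamma$ consists of all paths across a fixed subgraph. Let $U$ be the weighted distance from the first column within this subgraph. For $0\le i<\lfloor X/20\rfloor$, let band $i$ consist of the roads whose starting vertex has $U\in[20i,20i+20)$. The bands are disjoint, and every path in $\Gamma$ collects weight at least $18$ in each of them.

At least half of the bands have $\sum\rho_e^2\le320/r'$. By Cauchy–Schwarz, a flow on $\Gamma$ that avoids the closed roads of such a band has energy at least $18^2r'/320>r'$. The closed roads of that band therefore certify that $\Gamma$ has no open flow of energy at most $r'$. The BK inequality gives
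$$\Pr(X\ge40k)\le(1-\eta/2M)^k .$$
This tail bound passes to restrictions, translates and reflections of $\Gamma$.

*Step 3: joining.* The *long piece* is $\Gamma$ restricted between a lowest and a highest $y_i$, and reflected if necessary so that it rises. After translation its nominal heights are $0=z_0,\dots,z_k=\Delta$, with $z_1\ge0$ and $k\ge7$. Put $W=z_{k-1}-S/3$ and $H=(k-1)h$.

The *short piece* is $\Gamma$ restricted to an increment of size $S$. Reflect and translate it so that it descends from $W+2S/3$ to $W-S/3$ over $[H,H+h]$.

In column $H$, the translate of the long piece by $v$ is at height $W$, the long piece is at $W+S/3$, and the short piece is at $W+2S/3$. In column $H+h$, the short piece lies below the translate by at least $S/3$. These statements hold up to errors $2\delta\ll S$.

Hence the short path meets the translated path. The long path starts between them, so it meets one of them no later. A driver can thus pass from each long path to the next. ∎

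*Proof of Proposition 1(a).* Sample every piece from its flow, and follow the resulting rail. The traffic on the rail is at most the sum of the traffic on its pieces, and these have bounded overlap. Across the lattice the rail therefore has $\langle a\rangle\le KL/\ell$ and $\langle b\rangle\le KLr/\ell$. Now share the traffic equally among $\lfloor cL/w_\ell\rfloor$ rails in disjoint parallel corridors. This keeps the bound on $\langle a\rangle$ and gives $\langle b\rangle\le Kw_\ell r/\ell$. ∎

*Proof of Proposition 1(b).* Let $k=(2/j)^{1/(1+\alpha)}$, which is eventually at most $L$. Put a toll $1/k$ on every road that begins an open path of length $k$. On any path, an untolled road is closed, or lies within $k$ steps before a closed road or the end. So $T^*\ge(2L-k)/k\ge L/k$. Also $\langle\|\rho\|^2\rangle\le4L^2k^{-2-\alpha}$. Equation (3) gives $f_L(j)\ge1/4k$. ∎

By part (a) with $r=\ell$, and by part (b), the length $n=1/f_L(j)$ satisfies
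$$n\to\infty,\qquad n\le j^{c-1}=O(L^{1-c})\tag{B1}$$
along admissible sequences.

*Proof of Proposition 1(c).* Work at scale $\ell=n/s$, with $N=2L/\ell$ layers. Call a cell *long* if an open path of length $\sqrt s\,\ell$ starts in it. By Markov's inequality, with probability at least $1/2$ we have $F_L(jL)\le8L/n$ and at most $8\pi(\sqrt s)NL/w_\ell$ long cells. On this event the minimizing flow has $a\le4N/s$ and $b\le8/(jn)$.

Let $u_Q$ be the fraction of drivers who pass through cell $Q$ and then use only open roads for $\sqrt s\,\ell$ steps. Let $R(Q)$ be the resistance from $Q$ across its layer. For large $s$,
$$\sum_Qu_Q\ge N-(\sqrt s+1)(a+1)\ge0.9N,\qquad\sum_Qu_Q^2R(Q)\le b .$$

Mark $Q$ if $R(Q)\le r$, where $r=3200\,\pi(\sqrt s)/(sjw_\ell)$. Only long cells have $u_Q>0$. So by Cauchy–Schwarz, the unmarked cells contribute at most $0.1N$ to $\sum u_Q$.

A driver thus enters at least $0.8N$ marked cells on average. It follows that some path with at most $N$ closed roads enters more than $N/2$ marked cells. By Lemma A3, this can have probability at least $1/2$ only if $\Pr(R_\ell\le r)$ exceeds an absolute constant. ∎

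## Appendix C: Comparing lattices of different sizes

To prove Proposition 2, I turn the optimal tolls of lattice $L$ into a local rule and apply that rule in lattice $L'$. It suffices to prove the claim along some subsequence of any given subsequence. Put $n=1/f_L(j)$. By (B1), $n$ is smaller than both $L$ and $L'$ by a power.

*Step 1: stationary tolls.* Join independent copies of lattice $L$ end to end, each with its optimal tolls for $\theta=jL$. Apply a uniformly random lattice translation, and unroll the cylinder onto the plane. Roads and tolls are now jointly stationary, and the road types are independent in any region of width less than $2L$.

Let $\lambda=\langle T^*\rangle/2L$, and let $\sigma$ be the mean squared toll per road. Section III gives
$$\lambda-\frac{\sigma}{2j}=\frac1n,\qquad\frac1n\le\lambda\le\frac2n,\qquad\frac{\sigma}{2j}\le\frac1n.\tag{C1}$$

*Step 2: a mesh of rails.* By Lemma A2 there is an absolute constant $A\ge1$ such that, for $\tau\ge n$, the following holds with probability at least $1-e^{-\tau/n}$:

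$(\ast)$ Every path of length $\tau$ from a given cell of scale $n$, with $a(\gamma)\le2\tau/n$, has height range at most $A\tau w_n/n$.

Apply Proposition 1(c) and Lemma B1 at scale $\ell=n/s$. By Lemma A1(a), the rails have slope $W/H\ge cs^cw_n/n$. Fix $s$ so that $W/H\ge2Aw_n/n$. From here on constants may depend on $s$. In particular $c\le\lambda H\le K$.

Let $\Lambda$ be the lattice generated by $v_\pm=(\pm W,H)$. Place a rail, or its mirror image, along every line of $\Lambda$ in these two directions. In each piece use the path of least cost $T$, with all choices made covariantly under $\Lambda$.

This least cost is at most $a(x)+\|x\|\,\|\rho\|_{\rm piece}$, where $x$ is the flow of Lemma B1. Moreover
$$r\langle\|\rho\|^2_{\rm piece}\rangle\le Kr\sigma w_\ell\ell\le K .$$
By Hölder's inequality, the cost of a piece has a bounded moment of order $3/2$.

The *hub* at $u\in\Lambda$ is the first common vertex of the two rails through $u$. It lies within $KW$ of $u$ in height and within $KH$ in length. Replace $v_\pm$ by a fixed multiple, so that the hubs occur in order along each rail.

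When $u'-u$ is a nonnegative integer combination of $v_\pm$, let $D(u,u')$ be the least cost from hub $u$ to hub $u'$. Then $D$ is stationary and subadditive. If $e$ is such a combination and advances $t(e)$ columns, then
$$\langle D(0,e)\rangle\ge\lim_{k\to\infty}\langle D(0,ke)\rangle/k\ge\lambda\,t(e),\tag{C2}$$
because a path pays at least $T^*$ in every copy that it crosses.

*Step 3: conditioning on a window.* Write $\langle\cdot\rangle_B$ for conditional expectation given the road types in a rectangle $B$. In units of $W$ and $H$, fix $u$, $e$ and a rectangle $B_0$ whose interior contains the segment $[u,u+e]$. Put $B=kB_0$ and $D_k=D(ku,ku+ke)$. I claim that, along a suitable subsequence,
$$\lim_{k\to\infty}\limsup_{j\to0}\frac1k\Big\langle\big|\langle D_k\rangle_B-\langle D_k\rangle\big|\Big\rangle=0.\tag{C3}$$

Let $S_R=[-RW,RW]\times[-RH,RH]$. Choose the subsequence so that, for every $e$ and all integers $q,M,R\ge1$, the limits
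$$\alpha_q=\lim\langle D(0,qe)\rangle,\qquad\beta_R=\lim\Big\langle\big\langle\min(D(0,qe),M)\big\rangle_{S_R}^2\Big\rangle$$
exist. The sequence $\alpha_q$ is subadditive. For fixed $q$ and $M$, the sequence $\beta_R$ is nondecreasing and bounded.

Given $\delta>0$, make three approximations.

1. Choose $q$ with $\alpha_q/q\le\inf_i\alpha_i/i+\delta$. Cut the segment into parts $qe$, with hub-to-hub costs $Z_i$, and a remainder. The sum of these costs exceeds $D_k$ by a nonnegative amount whose limiting mean is at most $\delta k+O(1)$.
2. Choose $M$ so that truncating $Z_i$ at $M$ changes it by at most $\delta$ in mean. The moment bound of Step 2 makes this choice uniform in $j$.
3. Choose $R$ so that $\beta_{R'}-\beta_R\le\delta^2$ for all $R'\ge R$. For large $k$, the window $B$ contains the translate of $S_R$ to the start of each part. It also lies within the corresponding translate of some $S_{R'}$. Conditional expectations are orthogonal projections. So conditioning $\min(Z_i,M)$ on the translate of $S_R$ instead of on $B$ changes the result by at most $\delta+o(1)$ in root mean square.

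The resulting variables are bounded by $M$, and their range of dependence does not depend on $k$ or $j$. Their sum has standard deviation $O(\sqrt k)$. Since $\delta$ is arbitrary, (C3) follows.

*Step 4: local tolls control all paths.* Fix $\epsilon,\delta>0$. Take $B_0=[-N'W,N'W]\times[0,NH]$, so that $B$ has length $\tau=NkH$. We choose $N$, then $N'\gg N/\delta$, then $k$, and finally let $j\to0$.

Let $T_B$ be the cost with tolls $\langle\rho_e\rangle_B$ inside $B$ and no tolls outside. These tolls depend only on the roads of $B$, and they vanish on closed roads. Let $I$ be an interval of width at most $NkW$ in the first column of $B$, at distance at least $3NkW$ from the top and bottom of $B$. I claim that, with probability at least $1-\delta$,
$$T_B(\gamma)\ge(1-\epsilon)\lambda\tau\quad\text{for every path }\gamma\text{ of length }\tau\text{ from }I.\tag{C4}$$

Paths with $a(\gamma)>2\tau/n$ satisfy this by (C1). By $(\ast)$, all other paths have height range at most $NkW/2$, except on an event whose probability vanishes as $k\to\infty$. Fix a path $\gamma$ with such a range.

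For each of $t_0=3kH$ and $t_0=(N-3)kH$, choose $z\in k\Lambda$ in column $t_0$, with height within $kW$ of $\gamma(t_0+kH/2)$. Consider the diamond of rails with corners $z\pm(2kW,0)$ and $z\pm(0,2kH)$. In column $t_0+kH/2$, the path $\gamma$ lies between the two converging sides of the diamond, so it meets one of them.

Let $u$ be the upstream corner of the first diamond and $u'$ the downstream corner of the second. Let $G$ and $G'$ be the total costs of their perimeters. One can travel from hub $u$ along the first perimeter, then along $\gamma$, and then along the second perimeter to hub $u'$. Thus $D(u,u')\le G+T(\gamma)+G'$, and conditioning gives
$$T_B(\gamma)\ge\langle D(u,u')\rangle_B-\langle G\rangle_B-\langle G'\rangle_B .$$

The vector $u'-u$ advances $(N-2)kH$ columns and changes height by at most $(N/2+2)kW$. For $N\ge8$ it is a nonnegative integer combination of $kv_\pm$.

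There are $O(N)$ possible diamonds, and each has $\langle G^{3/2}\rangle\le Kk^{3/2}$. So all of them satisfy $\langle G\rangle_B\le\epsilon\lambda\tau/4$, except with probability $KN(\epsilon N)^{-3/2}$. Choose $N\ge8/\epsilon$ so that this is below $\delta/2$.

The number of possible pairs $(u,u')$ is bounded independently of $k$. By (C2) and (C3), all of them satisfy $\langle D(u,u')\rangle_B\ge(1-\epsilon/2)\lambda\tau$, with probability tending to one as $k\to\infty$. This proves (C4).

*Step 5: transfer.* Divide lattice $L'$ into slabs of length $\tau$. Fill each slab with as many copies of $B$ as fit, and give each slab's tiling an independent uniform rotation. In each copy use the local tolls of Step 4, computed from that copy's own roads.

By Jensen's inequality, the squared norm of these tolls has mean at most $\sigma|B|$, where $|B|$ is the number of roads in $B$. Discard the tolls in any copy where the squared norm exceeds $\sigma|B|/\delta$. The slabs are independent, so Chebyshev's inequality gives
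$$\|\rho\|^2\le(1+\epsilon)\,4L'^2\sigma$$
with probability tending to one.

The intervals of Lemma A3 have width at most $2\tau w_n/n\le NkW$. Mark an interval if some path from it crosses its slab at cost below $(1-\epsilon)\lambda\tau$. A mark requires that (C4) fails, or that the tolls were discarded, or that the interval is not well inside a copy of $B$. It therefore has probability at most $3\delta$.

For small $\delta$, Lemma A3 shows that, with probability tending to one, every path with $a(\gamma)\le4L'/n$ costs at least $(1-3\epsilon)2L'\lambda$. The remaining paths cost at least $2L'\lambda$. Equations (3) and (C1) now give
$$\frac{F_{L'}(jL')}{2L'}\ge(1-3\epsilon)\lambda-(1+\epsilon)\frac{\sigma}{2j}\ge(1-7\epsilon)f_L(j).$$
This proves Proposition 2. ∎

## Appendix D: Critical crossings have many lanes

Here I prove the resistance bound in Theorem 3. The flow starts on the lowest open crossing and takes random detours at many scales. Damron, Hanson and Sosoe [16] used detours from the lowest crossing to shorten paths in undirected percolation. Directed crossings all have the same length, and here the detours serve to spread the traffic.

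*Construction.* Fix a multiple $q$ of $6$ such that $w_{qh}\ge3w_h$ for all $h$. A large constant $M$ and then a large integer $d$ are chosen below. Assume $n$ is large, and let $J$ be the largest integer with $q^{2dJ}\le\sqrt n$. Let $n'$ be the largest multiple of $q^{2dJ}$ not exceeding $n$. The last $n-n'$ steps contribute at most $\sqrt n$ to the energy of any flow.

For $0\le k\le2dJ$, divide $[0,n']$ into $q^k$ equal intervals of *level* $k$, and write $w(k)=w_{n'/q^k}$. For $0\le i<J$, *stage* $i$ consists of the levels $2di\le k<2di+d$. Consecutive stages are thus separated by $d$ unused levels.

A *detour* of an open path $\gamma$ on a level-$k$ interval $I$ is an open path $\gamma'$ such that:

- $\gamma'=\gamma$ outside the interior of $I$;
- $\gamma\le\gamma'\le\gamma+3Mw(k)$;
- $\gamma'\ge\gamma+w(k)$ on the middle third of $I$.

The pointwise minimum of two detours is a detour. So if one exists, there is a lowest one.

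On the event $R_n<\infty$, start from the lowest open path $\gamma_0$ counted in $R_n$. At each stage, consider the intervals of that stage on which the current path has a detour, and select those that are maximal under inclusion. On each selected interval, toss a fair coin to decide whether to take the lowest detour. The law of the final path, given the roads, is a flow $x$.

If $k$ belongs to stage $i$, all later stages together raise the path by at most $5M3^{-d}w(k)$. Take $d$ large enough that this is less than $w(k)$.

Fix a step $[t,t+1]$ in $[0,n']$, and let $I_k$ be the level-$k$ interval containing it. Call a stage *successful* if the step lies in a selected interval. Call it *active* if the step lies in the middle third of a selected interval.

*Step 1: most stages succeed.* I claim that
$$\Pr(R_n<\infty\text{ and at least }J/2\text{ stages are unsuccessful})\le2e^{-J}.\tag{D1}$$

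Call level $k$ *wild* at height $y$ if, over $I_k$, an open path crosses one of the two strips $y\pm[Mw(k)/2,Mw(k)]$ upward or downward. For fixed $y$ these events are independent, and each has probability at most $Ke^{-cM}$.

There are at most $Kn\le Kq^{8dJ}$ relevant heights. The probability that one of them has more than $dJ/4$ wild levels is at most
$$Kq^{8dJ}\,2^{2dJ+1}\,(Ke^{-cM})^{dJ/4}\le e^{-J},$$
for a choice of $M$ that does not depend on $d$. If level $k$ is not wild at $y$, then every open path through $(y,t)$ stays within $Mw(k)$ of $y$ over $I_k$.

A *history* lists the levels $k$ at which a detour on $I_k$ was taken. It has at most one entry per stage, so there are at most $(d+1)^J$ histories.

Fix a history. Apply only its lowest detours to $\gamma_0$, in order, and call the result $\gamma$ if they all exist. Let $\gamma^{(i)}$ be the path obtained from the entries before stage $i$. If this is the actual history, then by induction $\gamma^{(i)}$ agrees on $I_{2di}$ with the actual path at the start of stage $i$.

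Each path in this sequence is the lowest of its kind and lies above its predecessor. So the event that $\gamma$ equals a given path depends only on the roads on or below that path. Condition on $\gamma$ alone, and put $y=\gamma(t)$. The roads above $\gamma$ remain independent, with their original law.

Call level $k$ *tame* if $|\gamma-y|\le Mw(k)$ on $I_k$. For each tame level belonging to a stage, choose one level-$(k+1)$ interval in the first third of $I_k$ and one in the last third, both different from $I_{k+1}$. Let $E_k$ be the event that the following three open paths exist between $\gamma$ and the height $y+(M+3)w(k)$:

- a path from $\gamma$ up to that height, over the first chosen interval;
- a path from that height down to $\gamma$, over the second chosen interval;
- a lengthwise crossing of the strip $y+[(M+2)w(k),(M+3)w(k)]$, over $I_k$.

A full transverse crossing of the box between heights $y-Mw(k)$ and $y+(M+3)w(k)$ contains a path of the first or second kind. So (A1), Lemma A1 and Harris's inequality give $E_k$ conditional probability at least $c_M$.

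The events $E_k$ use disjoint sets of roads. Indeed, the events of deeper levels lie over $I_{k+1}$ and below the strip used by $E_k$. They are therefore conditionally independent.

Suppose the history is the actual one and stage $i$ is unsuccessful. Then the history has no entry in stage $i$. For each $k$ in this stage, $\gamma=\gamma^{(i)}$ outside $I_{k+1}$, and $0\le\gamma-\gamma^{(i)}<w(k)$. If $k$ is tame, the three paths of $E_k$ would join into a detour of $\gamma^{(i)}$ on $I_k$. Hence $E_k$ fails at every tame level of the stage.

Outside the exceptional event for wild levels, $J/2$ unsuccessful stages contain at least $dJ/4$ tame levels. Summing over histories and over sets of unsuccessful stages bounds the remaining probability by
$$(d+1)^J\,2^J\,(1-c_M)^{dJ/4}\le e^{-J}$$
for large $d$. This proves (D1).

*Step 2: many stages are active.* Now fix the roads and the coins, and choose $t$ uniformly. The interval $I_{2di}$ determines the status of all stages before $i$. Given this interval, and given that stage $i$ is successful, the stage is active with probability $1/3$. It follows that
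$$2^{-\#\text{active}}\,(6/5)^{\#\text{successful}}$$
has mean one over $t$. Together with (D1), this gives
$$\Pr(R_n<\infty,\ \#\text{active}<J/10)\le2e^{-J}+2^{J/10}(5/6)^{J/2}\le3e^{-cJ}.\tag{D2}$$

*Step 3: each active stage halves the traffic.* Fix the roads and $t$, and let $e$ be a road in step $t$. Whether a stage is active is decided before its coins are tossed. At an active stage, the two outcomes of the coin differ in height at $t$ by at least $w(k)$, and later stages raise the path by less than $w(k)$. So at most one outcome can lead to $e$.

The probability of using $e$ and having at least $J/10$ active stages is therefore at most $2^{-J/10}$. Consequently
$$\sum_{e\text{ in step }t}x_e^2\le2^{-J/10}+\Pr(\#\text{active}<J/10\mid\text{roads},t).$$
Sum over $t$ and use (D2). Since $J\ge c\ln n$,
$$\langle R_n\mathbf 1_{R_n<\infty}\rangle\le Kne^{-cJ}+\sqrt n\le Kn^{1-c}.$$
Finally $\Pr(R_n<\infty)\ge c$ by (A1), which completes the proof. ∎
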